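# Variable Sample-size Accelerated Methods without the Proximal Term: The Price of a Damped Outer Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-smoothed scheme (**mVS-APM**) of Jalilzadeh, Shanbhag, Blanchet and Glynn runs an inner stochastic subgradient method, moves a fraction $\theta=1/2$ of the way to its output, and adds momentum. We ask what happens when the inner method omits the proximal term. Let $f$ be $\mu$-strongly convex, let the inner steplengths sum to $\tau\le1/\mu$, and let $\theta\in(0,1]$. (I) **Convergence.** Momentum $\beta$ is safe whenever $1-\beta\gtrsim\sqrt\theta(1-\theta)$. The scheme then converges linearly with oracle complexity $\mathcal O(1/\epsilon)$, even for nonsmooth $f$ on an unbounded domain. For $L$-smooth $f$, every $\beta<1$ is safe if $1-\theta\lesssim1/\log(L\tau)$. (II) **Divergence.** Both thresholds are sharp up to absolute constants. When both are violated, the scheme diverges geometrically on a smooth strongly convex function, from rest and with exact gradients. Thus *shortening* the outer step can destroy convergence. (III) **Best rate.** For $1-\theta\gtrsim1/\log(L\tau)$, the best constant momentum needs
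$$\Theta\Big(\frac1{\sqrt{\theta\mu\tau}}+\frac{1-\theta}{\sqrt\theta\,\mu\tau}\Big)$$
outer steps per digit of accuracy in the worst case. For $1-\theta\lesssim1/\log(L\tau)$, the second term disappears.

## 1 Introduction

We study the stochastic convex program
$$\min_{x\in\mathcal H}\ f(x)\triangleq\mathbb E[\tilde f(x,\omega)],$$
where $\mathcal H$ is $\mathbb R^n$ or $\ell^2$, and $f$ is continuous and $\mu$-strongly convex with minimizer $x^*$. For nonsmooth problems of this kind, Jalilzadeh, Shanbhag, Blanchet and Glynn [10] apply an accelerated method to the Moreau envelope. Their scheme (**mVS-APM**) has the form
$$y_{k+1}:=x_k-\theta(x_k-p_k),\qquad x_{k+1}:=y_{k+1}+\beta_k(y_{k+1}-y_k),\qquad y_0=x_0.\tag{1}$$
Here $\theta=1/2$, and $p_k$ approximates the proximal point of $x_k$ through a growing number of stochastic subgradient steps.

The analysis in [10] concerns a subproblem anchored at $x_k$ by a quadratic term. However, the inner rule displayed as (**prox-SSG**) in [10, §2.3] contains no such term. We take this to be a misprint, but it raises a natural question: **is the anchor needed?** Accordingly, let (**uVS-APM**) denote (1) with the unanchored inner loop
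$$z_0:=x_k,\qquad z_{j+1}:=z_j-\sigma_jS_j\quad(0\le j<H),\qquad p_k:=z_H,\tag{2}$$
where $S_j$ is a sampled subgradient of $f$ at $z_j$.

With the anchor, $x_k-p_k$ approximates the gradient of a convex function, and every $\theta\in(0,1]$ permits acceleration. Without it, $x_k-p_k$ need not approximate any gradient. We show that the answer then depends sharply on $\theta$.

### 1.1 Prior Research

(**a**) *Anchored schemes.* Accelerated proximal point methods go back to Güler [9]. Catalyst [14] and (**mVS-APM**) are inexact versions.

(**b**) *Unanchored schemes.* With $\beta_k=0$, the recursion (1)–(2) is Lookahead [18]. With constant momentum, it is the single-worker form of DiLoCo [7], called SNOO in [11], with outer learning rate $\theta$. The closest guarantee is that of Khaled et al. [12, Thm. 3], who prove an accelerated rate for smooth convex $f$. Their outer learning rate scales only an auxiliary sequence, while the step to $p_k$ is taken in full. Acceleration at $\theta=1$ is therefore essentially their result. Momentum on quadratic models is studied in [1, 16]. The effect found here cannot occur on deterministic quadratics, where $x_k-p_k$ is again the gradient of a convex function.

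(**c**) *Inertial fixed-point schemes.* For general nonexpansive maps, conditions of the form $\theta\lesssim(1-\beta)^2$ ensure convergence [2, 3]. Our argument for $\theta<1/2$ is of this type. Such conditions do not allow $\beta\to1$ as $\theta\to1$.

(**d**) *Counterexamples.* The heavy-ball method can cycle on smooth strongly convex functions [8, 13]. Our construction borrows two other ideas. One is to steer gradient curves through prescribed convex level sets [5], for which involutes are a classical device [15]. The other is smooth convex interpolation [4, 17].

### 1.2 Gaps and Contributions

To our knowledge, the literature does not determine how much momentum (1)–(2) tolerates for $\theta<1$ on general strongly convex functions. We determine this up to absolute constants.

**(I) Convergence.** In Section 2, we prove linear convergence with $\mathcal O(1/\epsilon)$ samples. The Moreau envelope reappears as a Lyapunov function, with parameter proportional to $1-\theta$. For $\theta=1$, we obtain acceleration under the state-dependent subgradient bound for which [10, §2.4] uses an unaccelerated method.

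**(II) Divergence and the best rate.** In Section 3, we construct matching counterexamples and deduce the best achievable rate (see Table 1).

| Damping | Smallest safe $1-\beta$, uniformly in $\mu$ | Outer steps per digit, best $\beta$ |
|---|---|---|
| $(1-\theta)\Lambda\le1/4$ | any positive value | $\Theta\big(1/\sqrt{\theta\mu\tau}\big)$ |
| $(1-\theta)\Lambda\ge C$ | $\Theta\big(\sqrt\theta(1-\theta)\big)$ | $\Theta\big(1/\sqrt{\theta\mu\tau}+(1-\theta)/(\sqrt\theta\mu\tau)\big)$ |

*Table 1: (**uVS-APM**) for $L$-smooth $f$, where $\Lambda=\log_2(1+L\tau)$ and $C$ is an absolute constant.*

**Notation:** Throughout, $\tau\triangleq\sum_j\sigma_j$, $s\triangleq1-\theta$, $h\triangleq\sqrt\theta$, $\gamma\triangleq1-\beta$, and $v_k\triangleq y_k-y_{k-1}$. In the proofs, constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

## 2 Linear Convergence of the Unanchored Scheme

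In Section 2.1, we describe two inner schemes and a property they share. In Section 2.2, we derive rate and complexity statements from it.

### 2.1 Two Inner Schemes

We suppose that $\mu\tau\le1$ and that one of the following assumptions holds. Expectations in these assumptions are conditional on the past.

**Assumption 1 (Smooth $f$).** The function $f$ is $L$-smooth. The steplengths $\sigma_j\in(0,1/L]$ do not depend on $k$, and $L\tau\ge6$. At outer step $k$, $S_j$ is an unbiased estimate of $\nabla f(z_j)$ from $N_k$ samples, with variance at most $\nu_0^2/N_k$.

**Assumption 2 (Nonsmooth $f$).** At outer step $k$, we take $H=N_k$ single-sample steps with $\sigma_j=\tau/N_k$. Moreover, $\mathbb E[S_j]\in\partial f(z_j)$, $\mathbb E\|S_j\|^2\le\bar M^2\|z_j\|^2+M^2$, and $N_k\ge2\tau^2\bar M^2$.

Under Assumption 1, let $Tx$ be the output of (2) from $x$ with exact gradients, and set $c\triangleq1/(4\Lambda)$. Under Assumption 2, let $Tx$ be the subgradient flow from $x$ at time $\tau$, and set $c\triangleq0$. In both cases, let
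$$q\triangleq\mu\tau/4,\qquad d\triangleq\max\{s-c,0\}.$$

**Lemma 1.** *Suppose Assumption 1 or 2 holds.*

*(i) There is $\tau'\in(0,\tau]$ such that $F\triangleq\tau'f$ satisfies, for all $x,u$ and with $G\triangleq x-Tx$,*
$$F(u)\ge F(Tx)+\langle G,u-x\rangle+\tfrac{1+c}2\|G\|^2+\tfrac q2\|u-x\|^2.\tag{3}$$

*(ii) The error $e_k\triangleq p_k-Tx_k$ satisfies $\mathbb E\|e_k\|^2\le(\nu^2+\bar\nu^2\,\mathbb E\|x_k-x^*\|^2)/N_k$. Under Assumption 1, $\nu^2=\nu_0^2\sum_j\sigma_j^2$ and $\bar\nu=0$. Under Assumption 2, $\nu^2=5\tau^2(2\bar M^2\|x^*\|^2+M^2)$ and $\bar\nu^2=10\tau^2\bar M^2$.*

The proof is in the Appendix.

### 2.2 Rate and Complexity Analysis

Inequality (3) controls $F$ at $Tx$, whereas (1) stops short of that point. The Moreau envelope $F_s(u)\triangleq\min_z\{F(z)+\frac1{2s}\|z-u\|^2\}$, with $F_0\triangleq F$, bridges this gap.

**Lemma 2.** *Let $E\triangleq\theta(1+qs)(F_s-\min F)$ and $D\triangleq\theta(x-Tx)$. Then, for all $u$,*
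$$E(u)\ge E(x-D)+\langle D,u-x\rangle+\tfrac12\big(1-\tfrac d\theta\big)\|D\|^2+\tfrac{\theta q}2\|u-x\|^2.\tag{4}$$

*Proof.* Taking the Moreau envelope in $u$ of both sides of (3) gives
$$F_s(u)\ge F(Tx)+\tfrac{1+c}2\|G\|^2+\frac{\langle G,u-x\rangle+\frac q2\|u-x\|^2-\frac s2\|G\|^2}{1+qs}.$$
Since $x-D-Tx=sG$, we also have $F_s(x-D)\le F(Tx)+\frac s2\|G\|^2$. Subtract, multiply by $\theta(1+qs)$, and use $(1+qs)(1+c-s)-s\ge\theta-d$. ∎

**Theorem 1 (Rate and oracle complexity of (uVS-APM)).** *Suppose Assumption 1 or 2 holds, $\theta\in(0,1]$, and $\beta_k\equiv1-\gamma$, where $\gamma\in(0,1]$ satisfies*
$$\gamma\ge\min\{1,\,48\sqrt\theta\,d\}.$$
*Let $\alpha\triangleq\frac1{32}\min\{\gamma,\theta\mu\tau/\gamma\}$ and $\rho\triangleq(1-\alpha/4)^2$. Let $N_k=\lceil N\rho^{-k}\rceil$ with $N\ge\max\{1,(80\bar\nu/(\alpha\gamma))^2\}$.*

*(i) (**Rate**) For all $k$, $\mathbb E\|x_k-x^*\|^2\le\widehat C\rho^k$, where*
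$$\widehat C\triangleq\frac4{\gamma^2}\max\Big\{2\tau(f(x_0)-f(x^*))+\tfrac{\gamma^2}2\|x_0-x^*\|^2,\ \frac{1600\nu^2}{\alpha^2N}\Big\}.$$

*(ii) (**Complexity**) Mean-squared error $\epsilon\le\widehat C/2$ is reached after $K=\mathcal O(\alpha^{-1}\log(\widehat C/\epsilon))$ outer steps, and $\sum_{k<K}N_k=\mathcal O(N\widehat C/(\alpha\epsilon))$.*

*(iii) (**Tuned momentum**) If $\gamma=\min\{1,\sqrt\theta\max\{\sqrt{\mu\tau},48d\}\}$, then*
$$\alpha^{-1}=\mathcal O\Big(\frac1{\sqrt{\theta\mu\tau}}+\frac d{\sqrt\theta\,\mu\tau}\Big).$$

*Proof.* We first analyze one exact step $(x,y)\mapsto(x^+,y^+)$ from an arbitrary pair. Let $m=x-y$ and $u=\gamma(x-x^*)+\beta m$, so that $m^+=\beta(m-D)$ and $u^+=u-D$. Define $U=\frac12\|u\|^2$ and $Q=\frac12(1+\frac\gamma2)\|m\|^2$. Using $(1+\frac\gamma2)\beta^2\le1-\frac\gamma2$ and $\|D\|^2\le2\|m\|^2+2\|m-D\|^2$, we obtain
$$\begin{aligned}U^+-U&=-\gamma\langle D,x-x^*\rangle-\beta\langle D,m\rangle+\tfrac12\|D\|^2,\\ Q^+-Q&\le-\langle D,m\rangle+\tfrac12\|D\|^2-\tfrac\gamma8\|m\|^2-\tfrac\gamma{16}\|D\|^2.\end{aligned}\tag{5}$$
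Evaluating (3) at $x^*$ gives
$$\langle D,x-x^*\rangle\ge\tfrac1{2\theta}\|D\|^2+\tfrac{\theta q}2\|x-x^*\|^2.\tag{6}$$
We choose a Lyapunov function $\mathcal L(x,y)$ in three cases.

*Case (a): $\gamma=1$.* Let $\mathcal L=U$. By (5) and (6), $\mathcal L^+\le(1-\theta q)\mathcal L$.

*Case (b): $\gamma<1$ and $\theta\ge1/2$.* Here $\gamma\ge16d/\theta$. Let $\mathcal L=2E(y)+U+Q$. Add to (5) the inequality (4) at $y$ with weight $1+\beta$, and at $x^*$ with weight $\gamma$. The inner products cancel, and the coefficient of $\|D\|^2$ is $d/\theta-\gamma/16\le0$. Hence
$$\mathcal L^+-\mathcal L\le-\gamma E(y)-\tfrac{\gamma\theta q}2\|x-x^*\|^2-\tfrac\gamma8\|m\|^2.$$

*Case (c): $\gamma<1$ and $\theta<1/2$.* Here $d\ge1/4$, so $\gamma^2\ge144\theta$. Let $\mathcal L=U+Q$. By (5), (6) and $2\|D\|\|m\|\le\frac\gamma{16}\|m\|^2+\frac{16}\gamma\|D\|^2$,
$$\mathcal L^+-\mathcal L\le-\tfrac{\gamma\theta q}2\|x-x^*\|^2-\tfrac\gamma{16}\|m\|^2.$$

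Since $U+Q\le\gamma^2\|x-x^*\|^2+2\|m\|^2$, every case yields $\mathcal L^+\le(1-\alpha)\mathcal L$. In every case, $\gamma^2\|x-x^*\|^2\le4\mathcal L$, and $\sqrt{\mathcal L}$ is $\frac32$-Lipschitz in $x$ for fixed $y$.

To account for sampling, let $e_{-1}=0$, $\tilde y_k=y_k-\theta e_{k-1}$, and $a_k=(\mathbb E\,\mathcal L(x_k,\tilde y_k))^{1/2}$. The exact successor of $(x_k,\tilde y_k)$ is
$$\big(x_{k+1}-\theta(1+\beta)e_k+\theta\beta e_{k-1},\ \tilde y_{k+1}\big).$$
With $\epsilon_k=(\mathbb E\|e_k\|^2)^{1/2}$, Minkowski's inequality and Lemma 1(ii) give
$$a_{k+1}\le(1-\tfrac\alpha2)a_k+3\epsilon_k+\tfrac32\epsilon_{k-1},\qquad\epsilon_k\le\frac{\nu+2\bar\nu a_k/\gamma}{\sqrt{N_k}}.$$
Let $B=\gamma\widehat C^{1/2}/2$. Then $a_0\le B$, because $E\le\tau(f-f(x^*))$. If $a_j\le B\rho^{j/2}$ for $j\le k$, then $\epsilon_j\le\frac\alpha{20}B\rho^{j/2}$ for $j\le k$. It follows that
$$a_{k+1}\le(1-\tfrac\alpha2+\tfrac\alpha4)B\rho^{k/2}=B\rho^{(k+1)/2}.$$
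This proves (i). Part (ii) follows by summing a geometric series, and (iii) by substitution. ∎

## 3 Divergence under a Damped Outer Step

When $\beta$ is near one, the iterates resemble a particle with little friction, and the inner loop acts as a convex wall. In Section 3.1, we design a wall from which the particle rebounds faster than it arrived. In Section 3.2, we chain such rebounds together. In Section 3.3, we deduce the best rate.

### 3.1 A Wall that Increases the Speed

A *wall* is a concave piecewise linear function $w:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,1]$, has finitely many breakpoints, all in $[1,40]$, and has final slope $-A\in[-1,0)$. Write $z=(X,Z)\in\mathbb R^2$ and $\mathcal C=\{Z\le w(X)\}$. For $a\in[0,A]$, define
$$\ell_a(z)\triangleq Z+aX-\max_{X'}\{w(X')+aX'\}.$$
This expression is concave in $a$, and $\max_a\ell_a(z)=Z-w(X)$. For $z\notin\mathcal C$, let $a_*(z)\triangleq\inf\{a\in[0,A]:\ell_a(z)>0\}$.

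We next define the *string length* $\psi$ outside $\mathcal C$. If $Z\ge0$, let $\psi(z)=X$. If $Z<0$, the line $\ell_{a_*(z)}=0$ passes through $z$ and touches $\mathcal C$ at a vertex $o$ to the left of $z$. In this case, let $\psi(z)$ be $\|z-o\|$ plus the arclength of the wall from the origin to $o$. Then $\psi$ extends continuously to the wall as signed arclength. It is $C^1$ outside $\mathcal C$, with
$$\nabla\psi=(1,-a_*)/\sqrt{1+a_*^2}.\tag{7}$$

Let $\Pi z=z$ for $z\in\mathcal C$. For $z\notin\mathcal C$, let $\Pi z$ be the point of the wall with arclength $\psi(z)$. Thus $\Pi$ wraps a taut string onto the wall. The next lemma shows that a long inner loop realizes $\Pi$ (see the Appendix for the proof).

**Lemma 3.** *For $\lambda\ge2$, the function*
$$\phi(z)\triangleq\frac L8\int_0^Ae^{-\lambda a}\max\{\ell_a(z),0\}^2\,da$$
*is convex, $(L/4)$-smooth and nonnegative, with zero set $\mathcal C$. Let $T$ be the exact inner map of $\phi$, with $\sigma_j\le1/L$ and $L\tau\ge e^{2\lambda}$. Then both coordinates are nonincreasing along the inner loop. For $z$ in a bounded set and all sufficiently large $\lambda\ge1/A$,*
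$$\|Tz-\Pi z\|=\mathcal O(1/\lambda),$$
*where the constants depend only on the bounded set. Consequently, $\Pi$ is nonexpansive and $\|z-\Pi z\|\le2\max\{Z-w(X),0\}$.*

For a nonexpansive map $\Pi$, a *pseudo-orbit with defect $r$* is a sequence satisfying
$$x_k=2y_k-y_{k-1},\qquad y_{k+1}=x_k-\theta(x_k-p_k),\qquad\|p_k-\Pi x_k\|\le r.\tag{8}$$
An *orbit* is a pseudo-orbit with defect zero.

**Lemma 4.** *For $k\le40/h$, a pseudo-orbit with defect $r$ and the orbit with the same initial pair differ by $\mathcal O(r)$ in both $y_k$ and $v_k/h$.*

*Proof.* Let $\Delta_k$ and $\Delta'_k$ be the norms of these two differences. Then $\Delta'_{k+1}\le\Delta'_k+h(2\Delta_k+2\Delta'_k+r)$ and $\Delta_{k+1}\le\Delta_k+h\Delta'_{k+1}$. Thus $\Delta_k+\Delta'_k+r$ grows by a factor of at most $1+5h$ per step. ∎

**Proposition 1 (A rebound that gains speed).** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every $\theta\in(0,1)$, there are a wall with $A\ge c_0$ and an integer $n\in[2/h,40/h]$ such that the orbit from $y_0=0$, $v_0=(h,0)$ satisfies the following, where $Y\triangleq y_n$ and $V\triangleq v_n/h$.*

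*(a) For $k<n$, both $x_k$ and $\Pi x_k$ lie within $10^{-3}$ of $((k+1)h,0)$. Moreover, $Y$ and $V$ lie within $10^{-3}$ of $(nh,0)$ and $(1,0)$, respectively.*

*(b) $\|V\|\ge1+c_0s$, and the first coordinate of $V$ is at most $1-c_0$.*

*(c) $\ell_a(Y+tV)\le-c_0s(1+t)$ for all $a\in[0,A]$ and $t\ge0$.*

The proof is in the Appendix.

### 3.2 Geometric Divergence

We use the following extension theorem.

**Lemma 5** ([4, Thm. 2.4]). *Suppose values $\Phi_z$ and vectors $\Gamma_z$ are given at the points $z$ of a subset of a Hilbert space, and that for all such $z,z'$,*
$$\Phi_{z'}\ge\Phi_z+\langle\Gamma_z,z'-z\rangle+\tfrac1{2L'}\|\Gamma_{z'}-\Gamma_z\|^2.$$
*Then some convex $L'$-smooth function on the whole space has these values and gradients.*

**Theorem 2 (Divergence of (uVS-APM)).** *There is an absolute constant $\zeta\in(0,1)$ with the following property. Let $\theta\in(0,1)$ and $L,\mu>0$. Consider (1)–(2) with exact gradients and prescribed inner steplengths in $(0,1/L]$, which may vary with $k$ and sum to $\tau_k$. Suppose that, for all $k$,*
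$$(1-\theta)\ln(L\tau_k)\ge2/\zeta,\qquad\mu\tau_k\le\zeta(1-\theta)^2,\qquad1-\zeta\sqrt\theta(1-\theta)\le\beta_k\le1.$$
*Then there are an $L$-smooth, $\mu$-strongly convex $f:\ell^2\to\mathbb R$ and a point $x_0=y_0$ such that $\limsup_k\|x_k-x^*\|^{1/k}>1$.*

*Proof.* Take the wall of Proposition 1 and the function $\phi$ of Lemma 3, with $\lambda=1/(\zeta s)$. Let $K=100/c_0$, and let $\zeta$ be sufficiently small. Denote the standard basis by $\mathbf e_0,\mathbf e_1,\dots$, and let $\mathcal H_i=\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_i\}$.

We build the trajectory in stages $i=-1,0,1,\dots$. Stage $i$ runs the scheme on $\phi_i+\frac\mu2\|\cdot\|^2$, where $\phi_i\ge0$ is convex and $(L/4)$-smooth. At the start of stage $i\ge0$, write $Y_i=y_k$, $V_i=v_k/h$ and $R_i=\|V_i\|$. Let $\mathcal P_i$ consist of $0$, $Y_i$ and all earlier inner iterates. We maintain $V_i\in\mathcal H_i$, $\mathcal P_i\subset\mathcal H_i$, and
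$$\|z\|\le KR_i/s,\qquad\langle V_i,z-Y_i\rangle\le R_i^2\qquad\text{for all }z\in\mathcal P_i.\tag{9}$$

**Step 1: Starting from rest.** Let $\phi_{-1}(z)=\frac L8\min\{\langle z,\mathbf e_0\rangle,0\}^2$ and $x_0=y_0=-\mathbf e_0$. The dynamics are scalar.

- If $x_k<0$, the inner iterates lie in $[x_k,0]$, and $v_{k+1}\ge(1-\zeta h)v_k+\theta|x_k|/2$.
- If $y_k<0\le x_k$, they lie in $[0,x_k]$. Since $x_k\le v_k$, we have $v_{k+1}\ge(1-2\zeta h)v_k$ and $y_{k+1}\ge(1-\zeta)x_k$.

As long as $k<1/h$ and the speed has not exceeded $h/8$, we have $x_k\le-1/2$. Hence the speed exceeds $h/8$ by step $\lceil1/h\rceil$. It then stays above $h/16$ during the at most $\lceil16/h\rceil$ further steps needed to reach $y_k\ge0$.

End the stage at the first $k$ with $y_k\ge0$. Then $R_0\ge1/16$, $0\le Y_0\le R_0$, and $\mathcal P_0\subset[-1,2Y_0]$. Thus (9) holds for $i=0$.

**Step 2: One rebound.** Given (9), define
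$$\pi_i(z)=\Big(\frac{\langle z-Y_i,V_i\rangle}{R_i^2},\frac{\langle z,\mathbf e_{i+1}\rangle}{R_i}\Big),\qquad\phi_i(z)=R_i^2\,\phi(\pi_i(z)),$$
and run $n$ outer steps. By (9), $\phi_i$ vanishes on $\mathcal P_i$. In particular, $0$ minimizes the objective of this stage, so norms do not increase along an inner loop.

Gradient steps on $\phi_i$ are nonexpansive. The term $\frac\mu2\|\cdot\|^2$ therefore changes each inner iterate by at most $\mu\tau_k\|x_k\|$.

Measure lengths in units of $R_i$, and extend $\Pi$ by the identity on the orthogonal complement of $\operatorname{span}\{V_i,\mathbf e_{i+1}\}$. Suppose that $y_k$ and $v_k/h$ have so far remained within distance one of the orbit in Proposition 1. Then the trajectory is a pseudo-orbit, and its defect has three sources:

- Lemma 3 contributes $\mathcal O(1/\lambda)$.
- Strong convexity contributes $\mathcal O(\mu\tau_kK/s)$.
- Momentum below one contributes $\mathcal O(\zeta hs\cdot h/\theta)$.

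Each contribution is $\mathcal O(\zeta s)$. By Lemma 4 and induction on $k$, the trajectory stays within $\mathcal O(\zeta s)$ of that orbit throughout the stage. Consequently,
$$R_{i+1}\ge(1+c_0s/2)R_i,\qquad\phi_i(Y_{i+1})=\phi_i(Y_{i+1}+KV_{i+1})=0.\tag{10}$$
By Proposition 1(a) and the monotonicity in Lemma 3, the inner iterates of the $k$th step of the stage lie within $R_i/100$ of $Y_i+(k+1)hV_i$.

Since $\nabla\phi_i\in\operatorname{span}\{V_i,\mathbf e_{i+1}\}$, superposition expresses every iterate of the stage as
$$aY_i+bV_i+(\text{a multiple of }\mathbf e_{i+1}).\tag{11}$$
Here $a$ is the corresponding iterate of the scalar scheme on $\mu t^2/2$, started from rest at $1$. The velocity of that scheme is nonpositive and falls by at most $\theta\zeta s^2$ per step. Hence $1-\mathcal O(\zeta s^2)\le a\le1$, and $b$ is within $\mathcal O(\zeta s)$ of the first coordinate of $\pi_i$ at the iterate. Likewise, $V_{i+1}$ has coefficients $a'$ and $b'$ with
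$$-\mathcal O(\zeta s^2)\le a'\le0,\qquad0\le b'\le1-c_0+\mathcal O(\zeta).$$

Every inner iterate has $0\le b\le41$. For the lower bound, note that $\phi_i$ is inactive until the first coordinate of $\pi_i(x_k)$ exceeds $1$. Until then, $b$ follows the scalar scheme from position $0$, with velocity $h(1+\mathcal O(\zeta))>0$. From then on, the location of the inner iterates found above gives $b\ge1/2$.

**Step 3: Propagation of (9).** The new points have norm at most $(K/s+41)R_i\le KR_{i+1}/s$. By their location and Proposition 1(a), they also satisfy $\langle V_{i+1},z-Y_{i+1}\rangle\le R_i^2/2$. For $z\in\mathcal P_i$, since $nh\ge2$,
$$\begin{aligned}\langle V_{i+1},z-Y_{i+1}\rangle&=a'\langle Y_i,z-Y_i\rangle+b'\langle V_i,z-Y_i\rangle-\langle V_{i+1},Y_{i+1}-Y_i\rangle\\&\le\big(\mathcal O(\zeta)+1-\tfrac32\big)R_i^2\le-R_i^2/4.\end{aligned}\tag{12}$$
Thus (9) holds for $i+1$.

**Step 4: No wall is met twice.** Consider the triangles
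$$\mathcal T_i=\operatorname{conv}\{0,Y_i,Y_i+KV_i\}=\{aY_i+bV_i:0\le b\le Ka\le K\}.$$
By (11), the inner iterates of stage $i$ and the point $Y_{i+1}$ have their orthogonal projections onto $\mathcal H_i$ in $\mathcal T_i$. So does $Y_{i+1}+KV_{i+1}$, whose coefficients satisfy $1-\mathcal O(\zeta)\le a\le1$ and
$$0\le b\le41+K(1-c_0)+\mathcal O(\zeta)\le K-50.$$
Hence $\mathcal T_{i+1}$ projects into $\mathcal T_i$.

It follows that every inner iterate of a stage later than $i$ has its projection onto $\mathcal H_{i+1}$ in $\mathcal T_{i+1}$. The function $\phi_i$ depends only on this projection. It vanishes on $\mathcal T_{i+1}$ by (10) and convexity, or by Step 1 if $i=-1$. Since $\phi_i$ also vanishes at all earlier inner iterates, it vanishes at the inner iterates of every other stage.

**Step 5: A single objective.** Assign the data $(\phi_i(z),\nabla\phi_i(z))$ to each inner iterate $z$ of stage $i$, and count $z=0$ as a point of stage $-1$. Within one stage, the condition of Lemma 5 holds with $L'=L/4$. If $z$ and $z'$ belong to stages $i\ne j$, smoothness and Step 4 give
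$$0=\phi_i(z')\ge\phi_i(z)+\langle\nabla\phi_i(z),z'-z\rangle+\tfrac2L\|\nabla\phi_i(z)\|^2,\qquad\phi_j(z')\ge\tfrac2L\|\nabla\phi_j(z')\|^2.$$
Adding these inequalities yields the condition with $L'=L/2$.

Let $\Phi$ be the resulting extension, and set $f=\Phi+\frac\mu2\|\cdot\|^2$. The hypotheses imply $\mu\le L/2$. Thus $f$ is $L$-smooth and $\mu$-strongly convex, has minimizer $0$, and generates the constructed trajectory.

Finally, (12) with $z=0$ shows that the first iterate $x_k$ of stage $i+1$ satisfies $\|x_k\|\ge\|Y_{i+1}\|\ge R_i/8$. Each stage has $n$ steps, so (10) completes the proof. ∎

**Remark 1.** The first $k$ outer steps use at most $k+1$ coordinates. Restricting $f$ to these coordinates gives finite-dimensional instances with exponential growth over any prescribed horizon.

**Remark 2.** Theorem 2 also applies to the inner loop of Assumption 2 whenever $N_k\ge L\tau$ for all $k$. Hence the momentum threshold in Theorem 1 is sharp in the nonsmooth regime as well.

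### 3.3 The Best Achievable Rate

Fix $\theta\in(0,1]$ and an inner loop as in Assumption 1, with exact gradients and $\mu\tau\le1$. Let $r(\beta)$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all $L$-smooth, $\mu$-strongly convex $f$ on $\ell^2$ and all $x_0$. Define $r^*\triangleq\inf_{\beta\in[0,1]}r(\beta)$.

**Theorem 3 (The price of damping).** *With absolute implied constants,*
$$1-r^*=\begin{cases}\Theta\big(\sqrt{\theta\mu\tau}\big),&(1-\theta)\Lambda\le1/4,\\[4pt]\Theta\Big(\dfrac{\sqrt\theta\,\mu\tau}{\sqrt{\mu\tau}+1-\theta}\Big),&(1-\theta)\Lambda\ge4/\zeta.\end{cases}$$

*Proof.* Theorem 1(iii) gives both lower bounds on $1-r^*$, since $d=0$ in the first case and $d\le s$ in the second.

For the upper bounds, consider $f=\frac\mu2\|\cdot\|^2$. Then $y_{k+1}=bx_k$, where $0<1-b\le\theta\mu\tau$. Write the roots of the characteristic polynomial $t^2-b(1+\beta)t+b\beta$ as $1-u_1$ and $1-u_2$. Neither root equals one, so a start from rest excites both. Since $u_1u_2=1-b$ and $u_1+u_2\ge\gamma$,
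$$1-r(\beta)\le\min_i|u_i|\le\min\{\sqrt{\theta\mu\tau},\,2\theta\mu\tau/\gamma\}.$$
This settles the first case. It also settles the second case when $\mu\tau>\zeta s^2$.

In the remaining situation, Theorem 2 applies because $\Lambda\le2\ln(L\tau)$. It gives $r(\beta)>1$ whenever $\gamma\le\zeta hs$. For all larger $\gamma$, the last display gives $1-r(\beta)\le2h\mu\tau/(\zeta s)$. ∎

## 4 Concluding Remarks

The proximal term in (**mVS-APM**) is what makes a damped outer step harmless. Without it, full acceleration for every $\mu$ survives only for $\theta$ within $\Theta(1/\log(L\tau))$ of one. In particular, for $\theta=1/2$ and a long inner loop, no constant momentum improves the worst-case order $1/(\mu\tau)$ obtained without momentum.

These statements concern the unanchored scheme and do not contradict the anchored analysis in [10]. Our constant $\zeta$ is very small, so we make no claim about parameter values used in practice. We have not located the transition inside the range $1/4<(1-\theta)\Lambda<4/\zeta$, nor shown divergence for all time in a fixed finite dimension.

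## 5 Appendix

**Proof of Lemma 1.** *Smooth case.* Let $z_j$ be the exact inner iterates from $x$. Write $g_j=\nabla f(z_j)$, $t_j=\sum_{i<j}\sigma_i$, and $p=Tx$, so that $G=\sum_j\sigma_jg_j$. Sum the inequalities
$$f(u)\ge f(z_j)+\langle g_j,u-z_j\rangle+\tfrac1{2L}\|\nabla f(u)-g_j\|^2$$
with weights $\sigma_j$. The three resulting sums satisfy
$$\begin{aligned}\textstyle\sum_j\sigma_jf(z_j)&\ge\textstyle\tau f(p)+\frac12\sum_j\sigma_jt_{j+1}\|g_j\|^2,\\ \textstyle\sum_j\sigma_j\langle g_j,u-z_j\rangle&=\textstyle\langle G,u-x\rangle+\frac12\|G\|^2-\frac12\sum_j\sigma_j^2\|g_j\|^2,\\ \textstyle\sum_j\sigma_j\|\nabla f(u)-g_j\|^2&\ge\textstyle\sum_j\sigma_j\|g_j\|^2-\|G\|^2/\tau.\end{aligned}$$
The first uses the descent inequality $f(z_j)-f(z_{j+1})\ge\sigma_j\|g_j\|^2/2$.

Since $t\le\log_2(1+t)$ on $[0,1]$, we have $\sum_j\sigma_j/(t_j+1/L)\le\Lambda$. Cauchy–Schwarz then gives $\sum_j\sigma_j(t_j+1/L)\|g_j\|^2\ge\|G\|^2/\Lambda$. Also, $L\tau\ge6$ implies $L\tau\ge2\Lambda$. Therefore
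$$\tau(f(u)-f(p))\ge\langle G,u-x\rangle+\big(\tfrac12+\tfrac1{4\Lambda}\big)\|G\|^2.\tag{13}$$

Strong convexity and descent also give
$$\sigma_j(f(p)-f(u))\le\tfrac12(1-\mu\sigma_j)\|z_j-u\|^2-\tfrac12\|z_{j+1}-u\|^2.$$
Sum these with weights $\prod_{i>j}(1-\mu\sigma_i)$. With $\varrho=\prod_j(1-\mu\sigma_j)\le e^{-\mu\tau}$ and $\tilde\tau=(1-\varrho)/\mu\le\tau$, we obtain
$$\tilde\tau(f(u)-f(p))\ge\langle G,u-x\rangle+\tfrac12\|G\|^2+\tfrac{1-\varrho}2\|u-x\|^2.\tag{14}$$
Since $1-\varrho\ge\mu\tau/2$, averaging (13) and (14) proves (i).

For (ii), exact gradient steps are nonexpansive and the noise is conditionally centered. Step $j$ therefore adds at most $\sigma_j^2\nu_0^2/N_k$ to the mean-squared error.

*Nonsmooth case.* The flow $\bar z'\in-\partial f(\bar z)$ with $\bar z(0)=x$ exists. Along it, $f$ is nonincreasing and $\|\bar z'\|\le\operatorname{dist}(0,\partial f(x))$ almost everywhere [6, Ch. III]. Thus, for $t\le\tau$,
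$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|\bar z-u\|^2\le f(u)-f(Tx)-\tfrac\mu2\|\bar z-u\|^2.$$
Integration gives (14) with $\varrho=e^{-\mu\tau}$, which proves (i).

For (ii), condition on $x=x_k$, write $\sigma=\tau/N_k$, and let
$$B_j^2=2\bar M^2\,\mathbb E\|z_j-x^*\|^2+2\bar M^2\|x^*\|^2+M^2\ \ge\ \mathbb E\|S_j\|^2.$$
Monotonicity of $\partial f$ gives $B_{j+1}^2\le(1+2\sigma^2\bar M^2)B_j^2$, so $B_j^2\le3B_0^2$. By Jensen's inequality, $\|\bar z'\|\le B_0$. On $[j\sigma,(j+1)\sigma]$, set $z(t)=z_j-(t-j\sigma)S_j$. By monotonicity again,
$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\mathbb E\|z(t)-\bar z(t)\|^2\le(t-j\sigma)\,\mathbb E\langle S_j+\bar z'(t),S_j\rangle\le5(t-j\sigma)B_0^2.$$
Integration gives $\mathbb E\|e_k\|^2\le5\tau^2B_0^2/N_k$. ∎

**Proof of Lemma 3.** The stated properties of $\phi$ follow from its definition and $A\le1$. Points of $\mathcal C$ are fixed by both $T$ and $\Pi$, so let $z_0\notin\mathcal C$. Write $D_j=Z_j-w(X_j)$. Each step has the form
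$$z_{j+1}=z_j-\Delta_j(\bar a_j,1),\qquad\Delta_j=\frac{L\sigma_j}4\int_0^Ae^{-\lambda a}\max\{\ell_a(z_j),0\}\,da\le\frac{D_j}{4\lambda},$$
where $\bar a_j$ is the mean of $a$ under the density proportional to the integrand. We have $\Delta_j\le D_j-D_{j+1}\le2\Delta_j$. Hence the polygonal path stays outside $\mathcal C$, and $\sum_j\Delta_j\le D_0$.

*The path ends near the wall.* Along the path, $\ell_a(z_j)$ is $\mathcal O(1)$-Lipschitz in $a$. If $D_j\ge1/\lambda$, then $\ell_a(z_j)\ge1/(2\lambda)$ on an interval of length $\Omega(1/\lambda)$. In that case, $\Delta_j=\Omega(L\sigma_je^{-\lambda}/\lambda^2)$. Since $L\tau\ge e^{2\lambda}$, this cannot hold for all $j$ when $\lambda$ is large. Therefore $D_H\le1/\lambda$.

*The string length is nearly conserved.* By concavity, $\max\{\ell_{a_*+t}(z_j),0\}/t$ is nonincreasing in $t>0$. The density of $a-a_*(z_j)$ is thus proportional to $te^{-\lambda t}$ times a nonincreasing function. Chebyshev's association inequality gives
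$$0\le\bar a_j-a_*(z_j)\le2/\lambda.$$
Every $\ell_a$ decreases along the path, so $a_*$ is nondecreasing along it. By (7),
$$|\psi(z_H)-\psi(z_0)|\le\sum_j\Delta_j\Big(\frac2\lambda+a_*(z_{j+1})-a_*(z_j)\Big)\le\frac{3D_0}\lambda.$$

These two estimates give $\|Tz_0-\Pi z_0\|=\mathcal O(1/\lambda)$. The final claims follow by letting $\lambda\to\infty$, since $T$ is nonexpansive and $\|z_0-Tz_0\|\le2D_0$. ∎

**Proof of Proposition 1.** Uniform motion is a pseudo-orbit with defect $\mathcal O(A)$. By Lemma 4, (a) holds whenever $A$ is below a suitable absolute constant, as it will be below.

Place the first breakpoint at $h\lceil1/h\rceil\in[1,2]$. The orbit moves uniformly until $x_k$ reaches this point. Shift the origin and the index so that, at that moment, $x_0=p_0=y_1=0$ and $v_1=(h,0)$.

We construct a pseudo-orbit for which $G_k\triangleq x_k-p_k$ vanishes unless $1\le k\le m$. By (8),
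$$v_{k+1}=v_k-\theta G_k,\qquad p_k-p_{k-1}=v_{k+1}-s(G_k-G_{k-1}).\tag{15}$$
Summation gives the energy identity
$$\frac{\|v_{m+1}\|^2-\|v_1\|^2}\theta=\sum_{k=1}^m\Big(2\langle G_k,p_{k-1}-p_k\rangle-\theta\|G_k\|^2\Big)-s\sum_{k=1}^{m+1}\|G_k-G_{k-1}\|^2.\tag{16}$$

**Case 1: $s\le s_0$, for a small absolute constant $s_0$.** Fix a small absolute $\delta>0$; we choose $s_0$ afterwards. Let $t_0,t_1,t_2,t_3$ be the unit vectors at angles $0,3\delta,6\delta,7\delta$ below the horizontal. Set $m=3$ and
$$p_k=p_{k-1}+\|x_k-p_{k-1}\|\,t_k,\qquad k=1,2,3.$$
The wall has vertices $p_0,p_1,p_2$ and continues through $p_3$. By (15),
$$x_k-p_{k-1}=t_{k-1}+\mathcal O(s),\qquad G_k=t_{k-1}-t_k+\mathcal O(s).$$
Up to $\mathcal O(\delta^2+s)$, the vectors $G_1,G_2,G_3$ are therefore $(0,3\delta),(0,3\delta),(0,\delta)$.

Near $p_{k-1}+t_{k-1}$, the function $\psi$ has a Lipschitz gradient. At that point, it agrees to first order with $z\mapsto\psi(p_{k-1})+\|z-p_{k-1}\|$. Hence $\|\Pi x_k-p_k\|=\mathcal O(s^2)$ for $k=1,2,3$.

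Since $\|x_k-p_{k-1}\|=\|p_k-p_{k-1}\|$, we have $2\langle G_k,p_{k-1}-p_k\rangle=\|G_k\|^2$. Identity (16) becomes
$$\|v_4/h\|^2-1=s\Big(\sum_k\|G_k\|^2-\sum_k\|G_k-G_{k-1}\|^2\Big)=s\big((19-14)\delta^2+\mathcal O(\delta^3+s)\big).$$
The first coordinate of $v_4/h$ is $\cos7\delta+\mathcal O(s)$. If $\mathbf n$ is the outer unit normal of the last edge, then (15) gives
$$\begin{aligned}\langle\mathbf n,v_4\rangle&=s\langle\mathbf n,G_3-G_2\rangle=s\big(-2\delta+\mathcal O(\delta^2+s)\big),\\ \langle\mathbf n,x_4-p_3\rangle&=s\langle\mathbf n,2G_3-G_2\rangle=s\big(-\delta+\mathcal O(\delta^2+s)\big).\end{aligned}$$
In particular, $x_4\in\mathcal C$. Stop at $Y=y_5=x_4$. The pseudo-orbit satisfies (b) and (c) with margins of order at least $s$, and its defect is $\mathcal O(s^2)$. For small $s_0$, Lemma 4 transfers both properties to the orbit.

**Case 2: $s>s_0$.** We first design the vertical motion. Let $m$ be the least positive integer with $\vartheta\triangleq2\pi/(2m+1)\le h/4$. Then $\vartheta\ge h/5$ and $12\le mh\le14$. Let $g_k=\sin k\vartheta$ for $1\le k\le m$, and $g_k=0$ otherwise. With $\chi=2-2\cos\vartheta\le\theta/16$, we have
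$$g_{k+1}-2g_k+g_{k-1}=-\chi g_k\quad(1\le k<m),\qquad g_{m-1}=(3-\chi)g_m.$$
Summation by parts gives $\sum_k(g_k-g_{k-1})^2\le\chi\sum_kg_k^2$. Also, $\sum_kg_k^2=(2m+1)/4\ge2\pi/h$.

Let $\bar x_k,\bar p_k,\bar v_k$ solve the scalar version of (15), with $\bar x_k-\bar p_k=g_k$ and $\bar p_0=\bar v_1=0$. Then $\bar x_k\le0$, and
$$\kappa_k\triangleq2\bar p_k-\bar p_{k-1}-\bar p_{k+1}=\theta g_{k+1}+s(g_{k+1}-2g_k+g_{k-1}).$$
For $1\le k<m$, concavity of the sine gives $g_k\le3g_{k+1}$. Hence $\kappa_k\ge\theta'g_{k+1}$, where $\theta'=\theta(1-3s/16)$. In addition, $\kappa_m=s(1-\chi)g_m\ge0$.

Let $P$ vanish on $(-\infty,0]$, interpolate the points $(kh,\bar p_k)$ linearly for $0\le k\le m$, and continue with its last slope $-\bar A$. Since $\bar p_1=-g_1<0$ and $\kappa_k\ge0$, the function $P$ is concave and nonincreasing.

Set $W=h\sum_kg_k\le14$, so that $\bar v_{m+1}=-hW$. By (15),
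$$W-\bar A=s(g_{m-1}-g_m)/h\ge s/10.\tag{17}$$
For $k>m$, we have
$$P(kh)-\bar x_k=\kappa_m+(k-m-1)h(W-\bar A)\ge0,\tag{18}$$
and this quantity is at least $s$ when $k=2m+1$.

Next, we estimate the horizontal loss. For $1\le k\le m$ and $r\in[\bar p_k,\bar x_k]$, define
$$\alpha_k(r)=\max_{0\le j<k}\frac{\bar p_j-r}{(k-j)h},\qquad I_k=\int_{\bar p_k}^{\bar x_k}\alpha_k(r)\,dr,\qquad J=h\sum_kI_k,$$
with $I_k=0$ for other $k$. Since $-r/(kh)\le\alpha_k(r)\le\bar A$, we have $1/4\le J\le\bar AW$. In particular, $\bar A\ge1/56$.

The function $\alpha_k$ is convex, so the trapezoid rule gives
$$2hI_k\le2g_k(\bar p_{k-1}-\bar p_k)-g_kb_k,\qquad b_k\triangleq\min_{1\le i\le k}\frac1i\Big(g_k+\sum_{l=1}^{i-1}(i-l)\kappa_{k-l}\Big).$$
By concavity of the sine, $g_{k-l+1}\ge g_k(i-l+1)/i$ for $1\le l<i\le k$. Therefore
$$b_k\ge g_k\min_{i\ge1}\Big(\frac1i+\theta'\,\frac{i^2-1}{3i}\Big)\ge\sqrt{\theta'}\,g_k,$$
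where we used $(i^2-1)/(3i)\ge i/4$ for $i\ge2$. Combining this with the scalar version of (16) yields
$$W^2-2J\ge(\sqrt{\theta'}-\theta-s\chi)\sum_kg_k^2\ge hs\Big(\frac12-\frac3{16}-\frac1{16}\Big)\frac{2\pi}h\ge s.\tag{19}$$

Now take the wall $w=\delta P$ for a small $\delta>0$, and the pseudo-orbit with $G_k=(\delta^2I_k,\delta g_k)$. For $k\le2m+1$,
$$x_k=(kh-\xi_k,\ \delta\bar x_k),\qquad p_k=(kh-\xi_k-\delta^2I_k,\ \delta\bar p_k),\qquad\xi_k=\mathcal O(\delta^2).$$

We claim that the defect is $\mathcal O(\delta^3)$. Extend $\psi$ to $\mathcal C$ by $\psi(X,Z)=\psi(X,w(X))$. Then $\partial_X\psi=1+\mathcal O(\delta^2)$ piecewise. For every $z$, the abscissa $X'$ of $\Pi z$ solves $\psi(X',w(X'))=\psi(z)$. Since $a_*(kh,\delta r)=\delta\alpha_k(r)$ for $r\in(\bar p_k,\bar x_k]$, formula (7) gives
$$\psi(x_k)=\psi(kh,w(kh))-\xi_k-\delta^2I_k+\mathcal O(\delta^4).$$
Thus the abscissas of $\Pi x_k$ and $p_k$ differ by $\mathcal O(\delta^4)$. The wall has slope $\mathcal O(\delta)$, so the ordinate of $\Pi x_k$ is
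$$\delta\min\{\bar x_k,P(kh)\}+\mathcal O(\delta^3)=\delta\bar p_k+\mathcal O(\delta^3).$$
This proves the claim.

Stop at $Y=y_{2m+2}$. Including the initial uniform motion, the number of steps lies in $[2/h,40/h]$. By Lemma 4, the orbit satisfies
$$V=(1-\delta^2J,\,-\delta W)+\mathcal O(\delta^3),\qquad\|V\|^2=1+\delta^2(W^2-2J)+\mathcal O(\delta^3).$$
Choose $\delta$ small, depending only on $s_0$. Then (19) and $J\ge1/4$ give (b), while (17) and (18) give (c). Finally, $A=\delta\bar A\ge\delta/56$. ∎
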